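# Dempster's conflict and the distance to non-contradictory belief functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belief function is non-contradictory if it never supports both a proposition and its negation. On frames of at least three elements this class is strictly larger than that of belief functions with non-empty core, for which Cuzzolin studied the consistent approximation problem. We show that the distance to the larger class is controlled by Dempster's conflict. On a frame of $n$ elements, a belief function with self-conflict $\kappa$ has $L_\infty$ distance between $\kappa/2$ and $\min\{1,\sqrt{2n\kappa}\}$ from this class in the belief space. The upper bound is optimal up to an absolute constant. We also find the worst-case order of the $L_1$, $L_2$ and $L_\infty$ distances in both the belief and the mass space. Finally, any number of sources with conflict $K$ and Helly number at most $h$ lie within $\min\{1,128\sqrt{nK^{1/(h-1)}}\}$ of conflict-free sources. This order is optimal for $h=2$, and for each fixed $h$ when the permitted conflict is at least a fixed power of $1/n$.

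## 1. Introduction

Belief functions (b.f.s) [1, 2] describe evidence whose parts may disagree. There are two traditional ways to quantify the disagreement. One is Dempster's conflict, the probability that independently drawn focal elements are incompatible. The other is to measure a distance. We ask whether evidence with little conflict must be close to evidence with none.

*Consistent approximation.* By analogy with knowledge bases, Cuzzolin [3] calls a b.f. consistent if it does not imply two complementary propositions. He proposes to restore consistency by minimizing an $L_p$ distance. His calculations concern b.f.s with non-empty core, and recover the focused transformation of Dubois and Prade [4].

Theorem 2 of [3] identifies this class with that of the b.f.s which never support both a proposition and its negation. Only one inclusion holds, because the logical condition merely requires the focal elements to intersect in pairs. The formulas of [3] therefore leave the logical version of the problem open.

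*Conflict and distance.* Pairwise consistency goes back to Yager [5]. Its difference from having a non-empty core is known, see Destercke and Burger [6]. Liu [8] uses conflict and distance together as two separate indicators. Pichon, Jousselme and Ben Abdallah [7] express consistency measures as distances from *total inconsistency*, and Klein [9] studies conflict measures derived from Lipschitz properties of combination. We know of no earlier sharp bounds for the distance to *zero* conflict. In combinatorics, Friedgut and Regev [10] show that a family with few disjoint pairs is nearly intersecting, relative to uniform or product measures. Here the mass assignment is arbitrary.

*Contribution and outline.* Section 2 introduces a random operation on masses, which we call a duel. Section 3 uses it to prove that the $L_\infty$ distance $d(b)$ from $b$ to the non-contradictory class satisfies
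$$\kappa(b)/2\le d(b)\le\sqrt{2n\,\kappa(b)}.$$
Section 4 treats several sources. The upper bound there depends on the size of their minimal conflicts, and not on how many sources there are. Section 5 proves lower bounds. They match the upper bounds at all conflict levels for one b.f. or two sources, and at polynomially small conflict levels for any fixed number of sources. Section 6 compares the six distances of [3], and shows that transformations which only weaken beliefs cannot achieve our bound. Some proofs are deferred to the Appendix.

## 2. Theory: non-contradictory belief functions

### 2.1. Belief functions and conflict

Let $\Theta$ be a frame with $n\ge2$ elements. A mass assignment $m_b$ is a probability distribution on the non-empty subsets of $\Theta$. The sets of positive mass are the *focal elements*, and their intersection is the *core*. If $S$ is a random set with law $m_b$, then
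$$b(A)=\Pr[S\subseteq A],\qquad pl_b(x)=\Pr[x\in S].$$
Given b.f.s $b_1,\dots,b_r$ with independent random sets $S_1,\dots,S_r$, their *conflict* is
$$K(b_1,\dots,b_r)=\Pr[S_1\cap\dots\cap S_r=\emptyset].$$
They are *conflict-free* if $K=0$. The *self-conflict* of $b$ is $\kappa(b)=K(b,b)$.

### 2.2. Two notions of consistency

**Definition 1.** A b.f. $b$ is *non-contradictory* if $b(A)\,b(A^c)=0$ for every $A\subseteq\Theta$. The class of these b.f.s is denoted by $\mathcal{NC}$.

If $A$ and $A^c$ are both supported, they contain two disjoint focal elements. Conversely, if $B$ and $B'$ are disjoint focal elements, both $B$ and $B^c$ are supported. Hence
$$\mathcal{NC}=\{b:\kappa(b)=0\}.$$

The class $\mathcal{CS}$ of b.f.s with non-empty core is contained in $\mathcal{NC}$. The b.f. with mass $1/3$ on each of $\{x,y\},\{y,z\},\{x,z\}$ shows that the inclusion is strict.

The gap can be almost as large as possible. Let $b$ be uniform on the lines of a projective plane of order $q$, so that $b\in\mathcal{NC}$. Any $c$ whose core contains $x$ has $c(\{x\}^c)=0$, whereas $b(\{x\}^c)>1-1/q$.

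### 2.3. Distances

Write $\|b-c\|_\infty=\max_{A\subseteq\Theta}|b(A)-c(A)|$, and set
$$d(b)=\min_{c\in\mathcal{NC}}\|b-c\|_\infty,\qquad D(b_1,\dots,b_r)=\min_{K(c_1,\dots,c_r)=0}\ \max_i\|b_i-c_i\|_\infty .$$
Both are at most $1$. The approximating b.f.s may have arbitrary focal elements.

For each $i$, the conflict $K(b_1,\dots,b_r)$ is the expectation of $b_i(\Theta\setminus\bigcap_{j\ne i}S_j)$. Replacing one source at a time gives the elementary estimate
$$|K(b_1,\dots,b_r)-K(c_1,\dots,c_r)|\le\sum_i\|b_i-c_i\|_\infty. \tag{1}$$

We will also need to renormalize weights.

**Lemma 1.** *Let $g(A)=\sum_{B\subseteq A}\mu(B)$, where $\mu$ gives non-negative weights to non-empty sets. If $\|g-b\|_\infty\le\delta<1$, then $c=g/g(\Theta)$ is a b.f. and $\|c-b\|_\infty\le2\delta$.*

*Proof.* We have $|g(\Theta)-1|\le\delta$, and $|c(A)-g(A)|=c(A)\,|1-g(\Theta)|\le\delta$. $\square$

### 2.4. Duels

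Let $m$ be a non-negative weighting of a finite set $V$. A *duel* between distinct elements $u,v$ of positive weight gives their combined weight to one of them and sets the other weight to zero. The winner is $u$ with probability $m(u)/(m(u)+m(v))$. The *cost* of the duel is $m(u)m(v)$. This is the weight shift of Motzkin and Straus [11], randomized as in the pivotal sampling of Deville and Tillé [12].

A duel changes $m$ by $\xi(\mathbf 1_u-\mathbf 1_v)$, where, given the earlier outcomes,
$$\mathbb E\,\xi=0,\qquad \mathbb E\,\xi^2=m(u)m(v). \tag{2}$$
Each duel shrinks the support of $m$. Any sequence of duels, even one chosen adaptively, is therefore a martingale with fewer than $|V|$ steps.

For $\tau\subseteq V$ write $m[\tau]=\prod_{v\in\tau}m(v)$. For a family $\mathcal E$ of subsets of $V$, put $P_{\mathcal E}(m)=\sum_{\tau\in\mathcal E}m[\tau]$. A duel between $u$ and $v$ annihilates the terms containing both, and preserves the expectation of all other terms. Thus the new weighting $m'$ satisfies
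$$\mathbb E\,P_{\mathcal E}(m')=P_{\mathcal E}(m)-\sum_{\tau\in\mathcal E:\ u,v\in\tau}m[\tau]. \tag{3}$$

The next lemma is a case of the standard martingale inequality in $L_p$ spaces [13]. A proof is included in the Appendix.

**Lemma 2.** *Attach to each $v\in V$ a vector $f_v\in\mathbb R^N$, with $N\ge2$. Let $\Delta$ be the total change of $\sum_vm(v)f_v$ during a sequence of duels. Then*
$$\mathbb E\|\Delta\|_\infty^2\le 2e\ln N\cdot\mathbb E\sum_{\text{duels }(u,v)}\mathrm{cost}\cdot\|f_u-f_v\|_\infty^2 .$$

For belief values we attach to a focal element $B$ the vector $(\mathbf 1[B\subseteq A])_{A\subseteq\Theta}$. Then $N=2^n$, $2e\ln N\le4n$, and $\|f_u-f_v\|_\infty\le1$.

## 3. Calculation: approximation of one belief function

### 3.1. The duel transformation

Go once through the pairs of disjoint focal elements of $b$, in any order. Whenever both members of a pair still have positive mass, hold a duel between them. We call the resulting random b.f. the *duel transformation* of $b$. For $F$ focal elements it takes $O(nF^2)$ operations.

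Recall that Jousselme's distance [14] is given by $d_J(b,c)^2=\frac12(m_b-m_c)^{\top}J(m_b-m_c)$, where $J(A,B)=|A\cap B|/|A\cup B|$.

**Theorem 1.** *Let $c$ be the duel transformation of $b$, and let $\kappa=\kappa(b)$. Then $c$ is always non-contradictory, its focal elements are among those of $b$, and $\mathbb E\,c=b$. Moreover,*
$$\mathbb E\sum_B\big(m_c(B)-m_b(B)\big)^2=\kappa,\qquad \mathbb E\,d_J(b,c)^2=\kappa/2,$$
$$\mathbb E\big(c(A)-b(A)\big)^2\le\kappa/2\quad\text{for every }A,\qquad \mathbb E\|c-b\|_\infty^2\le2n\kappa .$$

*Proof.* A mass which becomes zero stays zero, so no disjoint pair survives. Unbiasedness follows from (2).

Let $\mathcal E$ consist of the unordered pairs of disjoint focal elements. Then $P_{\mathcal E}$ starts at $\kappa/2$ and ends at $0$. By (3), its expected decrease in a duel equals the cost of that duel. The expected total cost is therefore exactly $\kappa/2$, and Lemma 2 gives the last inequality.

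Martingale increments are orthogonal. So (2) gives, for any quadratic form $\Phi$,
$$\mathbb E\,\Phi(m_c-m_b)=\mathbb E\sum_{\text{duels }(u,v)}\mathrm{cost}\cdot\Phi(\mathbf 1_u-\mathbf 1_v).$$
For the three remaining statements, $\Phi(\mathbf 1_u-\mathbf 1_v)$ is respectively $2$, $1$ (the two sets being disjoint), and at most $1$. $\square$

Thus every b.f. is an average of non-contradictory ones, and the variance of this decomposition in the mass space is exactly its self-conflict. Some outcome of the transformation is no worse than the average. Together with (1), this gives the following theorem.

**Theorem 2.** *Every belief function $b$ on a frame of $n$ elements satisfies*
$$\kappa(b)/2\le d(b)\le\sqrt{2n\,\kappa(b)}.$$

The constant $1/2$ cannot be increased. Masses $a$ and $1-a$ on two singletons give $\kappa=2a(1-a)$ and $d\le a$.

### 3.2. A ternary example

Take the running example of [3]:
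$$m_b(x)=0.2,\quad m_b(y)=0.1,\quad m_b(x,y)=0.4,\quad m_b(y,z)=0.3.$$
Here $\kappa=0.16$. Let $\{x\}$ meet first $\{y\}$ and then, if it survives, $\{y,z\}$. There are three equally likely outcomes.

| $m_c(x)$ | $m_c(y)$ | $m_c(x,y)$ | $m_c(y,z)$ | squared $L_2$ mass distance |
|---|---|---|---|---|
| 0 | 0.3 | 0.4 | 0.3 | 0.08 |
| 0.6 | 0 | 0.4 | 0 | 0.26 |
| 0 | 0 | 0.4 | 0.6 | 0.14 |

The three mass vectors average to $m_b$, and the last column averages to $\kappa$.

## 4. Calculation: approximation of several sources

### 4.1. Minimal conflicts

**Definition 2.** The sources $b_1,\dots,b_r$ have *Helly number at most $h$* if, whenever focal elements $B_1,\dots,B_r$ of the respective sources have empty intersection, some $h$ or fewer of them already do.

One can always take $h=\min\{r,n\}$. For intervals of an ordered frame, or boxes in a grid, one can take $h=2$.

Let $V$ be the set of pairs $(i,B)$ with $B$ a focal element of $b_i$, weighted by $m(i,B)=m_{b_i}(B)$. A *selection* is a subset $\tau\subseteq V$ with at most one element from each source. When the sources are sampled independently, all elements of $\tau$ are drawn with probability $m[\tau]$.

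Let $\mathcal H$ be the family of selections of size at most $h$ whose focal elements have empty intersection. The sum $P_{\mathcal H}(m)$ may be much larger than $K$, because conflicts can overlap. We first replace $\mathcal H$ by a family of smaller total weight. The proof, in the Appendix, is a fractional packing and second moment argument of the kind used for expectation thresholds [15].

**Lemma 3.** *There is a family $\mathcal E$ of selections of size at most $h$ such that every member of $\mathcal H$ contains a member of $\mathcal E$, and $P_{\mathcal E}(m)\le4^hK$.*

### 4.2. Removing the conflict

**Theorem 3.** *Let $b_1,\dots,b_r$ be belief functions on a frame of $n$ elements, with conflict $K$ and Helly number at most $h$, where $h\ge2$. Then*
$$\frac Kr\le D(b_1,\dots,b_r)\le128\sqrt{n\,K^{1/(h-1)}} .$$
*If the right-hand side is less than $1$, the upper bound is achieved by reweighting the original focal elements of each source.*

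*Proof.* The left inequality follows from (1). For the right one, assume $K>0$ and put
$$w=(8^hK)^{1/(h-1)}\le64\,K^{1/(h-1)}.$$
We prove $D\le16\sqrt{nw}$, and may suppose that this number is less than $1$. In particular $4^hK\le w^{h-1}\le w<1$, so the family $\mathcal E$ of Lemma 3 does not contain $\emptyset$.

We modify the weights in three steps. The *error* of a source in a step is the largest change in its unnormalized belief values, including the value at $\Theta$.

*Step 1.* Set to zero the weight of every $v$ with $\{v\}\in\mathcal E$. The error of each source is at most $4^hK\le w$, and $P_{\mathcal E}$ does not increase.

*Step 2.* Independently within each source, hold duels between elements with weights in $(0,w)$ until at most one such element remains.

A duel increases the sum of the squared weights by twice its cost. In a given source, the elements taking part have total weight at most $1$ and end with weights below $2w$. The total cost in that source is therefore at most $w$. By Lemma 2 and Markov's inequality, its error is at most $\sqrt{8nw}$ with probability at least $1/2$.

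Condition on this event in every source. The sources remain independent, and the conditional expectation of each weight is at most twice its value before the step. Each term of $P_{\mathcal E}$ involves at most $h$ weights, all from different sources. Hence there is an outcome in which all these error bounds hold and
$$P_{\mathcal E}\le2^h4^hK=w^{h-1}.$$
Fix such an outcome. In each source, set to zero the remaining weight in $(0,w)$, if there is one. This adds an error of at most $w$.

*Step 3.* All positive weights are now at least $w$, and duels preserve this property. As long as some $\tau\in\mathcal E$ has all its weights positive, hold a duel between two of its elements $u,v$. By Step 1, such a $\tau$ has at least two elements. By (3), the expected decrease of $P_{\mathcal E}$ is at least
$$m[\tau]\ge w^{h-2}\,m(u)m(v).$$
The expected total cost is therefore at most $w^{h-1}/w^{h-2}=w$.

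Apply Lemma 2 to each source, attaching the zero vector to the elements of the other sources. A duel affects only two sources, so the expected *sum* of their squared errors over all $r$ sources is at most $8nw$. Fix an outcome in which every error is at most $\sqrt{8nw}$.

The final support contains no member of $\mathcal E$, hence none of $\mathcal H$. By the Helly assumption, every choice of one surviving focal element from each source has non-empty intersection. The total error of each source is at most
$$2w+2\sqrt{8nw}\le8\sqrt{nw}<1/2 .$$
Lemma 1 now yields conflict-free b.f.s within $16\sqrt{nw}$ of the original ones. $\square$

For example, interval-valued sources with joint conflict $K$ can be made conflict-free by changing each belief value by at most $128\sqrt{nK}$, however many sources there are.

## 5. Calculation: lower bounds

### 5.1. Controlling new focal elements

A lower bound must allow for approximations whose focal elements differ from the original ones. The following lemma constrains them.

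**Lemma 4.** *Colour the points of a set $X\subseteq\Theta$. Suppose that, for every focal element $S$ of $b$, exactly one colour occurs in $S\cap X$. If $\|b-c\|_\infty\le\delta$, the focal elements of $c$ without this property have total mass at most $7\delta$.*

*Proof.* Let $T$ have law $m_c$, and let $j$ be the number of colours in $T\cap X$. Since $b(X^c)=0$, we have $\Pr[j=0]=c(X^c)\le\delta$.

Keep each colour independently with probability $1/2$. Let $A$ consist of $X^c$ and the points whose colours were kept. The mean of $b(A)$ is $1/2$, and the mean of $c(A)$ is $\mathbb E\,2^{-j}$. Hence
$$\tfrac12-\delta\le\mathbb E\,2^{-j}\le\tfrac12+\tfrac12\Pr[j=0]-\tfrac14\Pr[j\ge2].$$
It follows that $\Pr[j\ge2]\le6\delta$. $\square$

### 5.2. The construction

**Lemma 5.** *For integers $h,k\ge2$ and $q\ge s\ge2$, there are $h$ belief functions on a frame of at most $h(k+1)q^2$ elements with*
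$$K=(q^2s^{k-2})^{1-h},\qquad D\ge\frac{(12s)^{-(k-2)/2}}{18kh}.$$

*Proof.* Consider words $v=(v_1,\dots,v_k)$ in $W=\mathbb Z_q^2\times\mathbb Z_s^{k-2}$. A *partial word* specifies the letters at some positions. The points of the frame are $h$-tuples $\theta=(\theta^1,\dots,\theta^h)$ of partial words, with upper indices taken modulo $h$. They are of two kinds, and components not mentioned are empty.

- *Witnesses.* For each $i$, each position $\ell$, and distinct letters $a,a'$ at that position, take $\theta^i=(\ell\mapsto a)$ and $\theta^{i+1}=(\ell\mapsto a')$.
- *Labels* $\lambda_i(a,a')$. For each $i$ and $a,a'\in\mathbb Z_q$, take $\theta^i=(1\mapsto a,\,2\mapsto a')$ and $\theta^{i+1}=(1\mapsto a+1)$.

There are at most $h(k+1)q^2$ points. Put
$$S_i(v)=\{\theta: v\text{ agrees with }\theta^i\},$$
and let $b_i$ be the b.f. of $S_i(v)$ for a uniformly random word $v$.

No word agrees with all the components of a point, so $\bigcap_iS_i(v)=\emptyset$. If words $v^1,\dots,v^h$ are not all equal, two consecutive ones differ at some position, and the corresponding witness lies in $\bigcap_iS_i(v^i)$. Thus $K=|W|^{1-h}$.

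Let $c_1,\dots,c_h$ be conflict-free, with $\|b_i-c_i\|_\infty\le\delta$ for all $i$.

*Decoding the focal elements.* Let $X_{i\ell}$ be the set of points whose $i$-th component specifies position $\ell$, coloured by the specified letter. For source $i$, say that a set $T$ *spells* $v$ if

- $T$ contains some label $\lambda_i(a,a')$, and
- for every $\ell$, the set of colours in $T\cap X_{i\ell}$ is $\{v_\ell\}$.

The set $S_i(v)$ spells $v$. Any set spelling $v$ is contained in $S_i(v)$, and its only label with index $i$ is $\lambda_i(v_1,v_2)$.

The focal elements of $c_i$ with no label of index $i$ have mass at most $\delta$, because $b_i$ vanishes on the complement of these labels. By Lemma 4, those which spell no word have mass at most $7k\delta+\delta\le8k\delta$.

Let $\mu_i(v)$ be the mass of the focal elements of $c_i$ which spell $v$. Since $\bigcap_iS_i(v)=\emptyset$ and the $c_i$ are conflict-free, for each $v$ some $\mu_i(v)$ is zero. Fix an $i$ for which $\mu_i$ vanishes on at least $|W|/h$ words. The function $f(v)=\mu_i(v)-1/|W|$ then satisfies
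$$\sum_v|f(v)|\ge1/h. \tag{4}$$

*Testing boxes.* A *box* is a set $R=U\times U_3\times\dots\times U_k$, with $U\subseteq\mathbb Z_q^2$ and $U_\ell\subseteq\mathbb Z_s$. Form $A$ by deleting from the frame the labels $\lambda_i(a,a')$ with $(a,a')\notin U$ and, for each $\ell\ge3$, the points of $X_{i\ell}$ with colour outside $U_\ell$.

A set spelling $v$ is contained in $A$ exactly when $v\in R$. Hence $b_i(A)=|R|/|W|$ and $0\le c_i(A)-\sum_{v\in R}\mu_i(v)\le8k\delta$. Consequently, for every box,
$$\Big|\sum_{v\in R}f(v)\Big|\le9k\delta. \tag{5}$$

*Finding an unbalanced box.* We use the classical "unbalancing lights" argument [16]. For real numbers $y_a$, $a\in\mathbb Z_s$, and independent uniform signs $\varepsilon(a)$, the sum $Z=\sum_a\varepsilon(a)y_a$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality and Cauchy–Schwarz give
$$\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/3}\ge(3s)^{-1/2}\sum_a|y_a|.$$
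So any position $\ell\ge3$ can be summed out of $f$, with suitable signs, while retaining a fraction $(3s)^{-1/2}$ of the sum of absolute values. Do this successively for $\ell=k,\dots,3$. Then let $\varepsilon(v_1,v_2)=\pm1$ be the sign of the remaining function. By (4),
$$\sum_vf(v)\,\varepsilon(v_1,v_2)\prod_{\ell\ge3}\varepsilon_\ell(v_\ell)\ge\frac{(3s)^{-(k-2)/2}}{h}.$$
The signs partition $W$ into at most $2^{k-1}$ boxes, on each of which their product is constant. By (5), the left side is at most $2^{k-1}\cdot9k\delta$. This gives the stated bound on $\delta$. $\square$

### 5.3. Optimality

Suitable choices of the parameters, given in the Appendix, yield the following.

**Theorem 4.** *(a) Let $n\ge2$ and $0\le t\le1$. On a frame of $n$ elements there are a b.f. $b$ with $\kappa(b)\le t$ and a pair $b_1,b_2$ with $K(b_1,b_2)\le t$, such that both $d(b)$ and $D(b_1,b_2)$ are at least*
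$$\tfrac1{1152}\min\{1,\sqrt{nt}\}.$$

*(b) For every integer $h\ge2$ and every $\gamma\ge1$ there are $\eta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $n^{-\gamma}\le t\le1$, then some $h$ belief functions on a frame of $n$ elements have*
$$K\le t,\qquad D\ge\eta\min\Big\{1,\sqrt{n\,t^{1/(h-1)}}\Big\}.$$

In particular, a bound $\kappa(b)\le t_n$ forces $d(b)\to0$ as the frame grows if and only if $nt_n\to0$.

## 6. Discussion

### 6.1. Mass space versus belief space

Cuzzolin considers the $L_1$, $L_2$ and $L_\infty$ distances between mass vectors and between belief vectors. We keep his norms in the mass space. In the belief space we normalize the $L_p$ distance as $\big(2^{-n}\sum_A|b(A)-c(A)|^p\big)^{1/p}$, which does not affect the minimizers.

**Theorem 5.** *For $n\ge2$ and $0\le t\le1$, the largest distance to $\mathcal{NC}$ among b.f.s with $\kappa(b)\le t$ is, up to absolute constant factors:*

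| | $L_1$ | $L_2$ | $L_\infty$ |
|---|---|---|---|
| mass space | $\min\Big\{1,\sqrt{\binom n{\lfloor n/2\rfloor}t}\Big\}$ | $\sqrt t$ | $\sqrt t$ |
| belief space | $\sqrt t$ | $\sqrt t$ | $\min\{1,\sqrt{nt}\}$ |

Thus a b.f. with exponentially small conflict may need a constant fraction of its mass moved, while the effect on every belief value can be kept exponentially small. The latter effect is the one that matters for decisions based on lower expectations. For a utility $u:\Theta\to[0,1]$, the lower expectation $\int_0^1b(\{u\ge a\})\,da$ changes by at most $\|b-c\|_\infty$.

### 6.2. When small conflict gives a nearly non-empty core

Under a Helly assumption, the equivalence asserted in [3, Theorem 2] holds in a quantitative form.

**Corollary 1.** *Suppose that every pairwise intersecting family of focal elements of $b$ has a common point. Then*
$$1-\max_xpl_b(x)\le\sqrt{e\,\kappa(b)\ln n}.$$

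*Proof.* Apply Lemma 2 to the duel transformation, using only the $n$ propositions $\{x\}^c$. Some outcome $c$ differs from $b$ by at most $\sqrt{e\kappa(b)\ln n}$ on all of them. By assumption, $c$ has a point $x$ in its core. Then $c(\{x\}^c)=0$, while $b(\{x\}^c)=1-pl_b(x)$. $\square$

The left-hand side is the $L_\infty$ distance from $b$ to $\mathcal{CS}$ computed in [3].

### 6.3. Weakening is not enough

Discounting and the focused transformation produce b.f.s $c\le b$, whereas the duel transformation may raise some beliefs. This freedom is necessary.

**Theorem 6.** *For every even $n$ there is a b.f. $b$ with $\kappa(b)=2^{-n/2}$ such that every $c\in\mathcal{NC}$ with $c\le b$ satisfies $\|b-c\|_\infty\ge1/(7n)$.*

*Proof.* Write $n=2k$ and $\Theta=\{1,\dots,k\}\times\{0,1\}$. Let $b$ be uniform on the $2^k$ sets containing one point from each pair $\{\ell\}\times\{0,1\}$. Each of them is disjoint only from its complement, so $\kappa(b)=2^{-k}$.

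Put $\delta=\|b-c\|_\infty$, and apply Lemma 4 to each pair, with its two points coloured differently. It shows that $c$ gives mass at least $1-7k\delta$ to these $2^k$ sets. At most half of them are focal elements of $c$, and each has $m_c(S)\le c(S)\le b(S)=2^{-k}$. Hence $7k\delta\ge1/2$. $\square$

For the same $b$, Theorem 2 gives $d(b)\le\sqrt{2n}\,2^{-n/4}$.

## 7. Conclusions

The b.f.s which never support complementary propositions are those with zero self-conflict. Dempster's conflict bounds the uniform distance to this class from both sides. The duel transformation achieves the optimal worst-case order, and a variant of it removes the conflict among any number of sources. Our results do not give a formula for the nearest non-contradictory b.f. to a given one. For $h\ge3$, we have also not determined the worst-case distance when the conflict is smaller than every fixed power of $1/n$.

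## Appendix

**Proof of Lemma 2.** Put $p=\max\{2,2\ln N\}$ and $\|x\|_p=(N^{-1}\sum_j|x_j|^p)^{1/p}$. Then
$$\|x\|_p\le\|x\|_\infty\le\sqrt e\,\|x\|_p,\qquad p-1\le2\ln N.$$
We claim that $\varphi(a)=\|x+ay\|_p^2$ satisfies $\varphi''\le2(p-1)\|y\|_p^2$. If the line $x+ay$ passes through $0$, then $\varphi''=2\|y\|_p^2$. Otherwise $G(a)=\|x+ay\|_p^p$ is positive and twice continuously differentiable, and Hölder's inequality gives $G''\le p(p-1)G^{1-2/p}\|y\|_p^2$. Since $2/p\le1$, we have $\varphi''\le(2/p)G^{2/p-1}G''$, which proves the claim.

For a random variable $\xi$ of mean zero, Taylor's formula now gives
$$\mathbb E\|x+\xi y\|_p^2\le\|x\|_p^2+(p-1)\|y\|_p^2\,\mathbb E\xi^2 .$$
Apply this conditionally at each duel, with $x$ the change so far and $y=f_u-f_v$. Summing, using (2), and comparing the norms proves the lemma. $\square$

**Proof of Lemma 3.** Choose numbers $y_\sigma\ge0$, $\sigma\in\mathcal H$, which maximize $Y=\sum_\sigma y_\sigma$ subject to
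$$\sum_{\sigma\supseteq\tau}y_\sigma\le m[\tau]\quad\text{for every selection }\tau,$$
where $m[\emptyset]=1$. Let $\mathcal E$ consist of the selections for which equality holds. Each of them has $m[\tau]>0$, so it lies in some $\sigma\in\mathcal H$ and has size at most $h$. Every $\sigma\in\mathcal H$ contains a member of $\mathcal E$, since otherwise $y_\sigma$ could be increased. Moreover,
$$P_{\mathcal E}(m)=\sum_{\tau\in\mathcal E}\sum_{\sigma\supseteq\tau}y_\sigma\le2^hY.$$

Sample the sources independently, and put $Z=\sum_\sigma y_\sigma\mathbf 1[\sigma\text{ is drawn}]/m[\sigma]$. Then $\mathbb EZ=Y$ and $\Pr[Z>0]\le K$. The probability that both $\sigma$ and $\sigma'$ are drawn is either $0$ or $m[\sigma]m[\sigma']/m[\sigma\cap\sigma']$. Hence
$$\mathbb EZ^2\le\sum_\sigma y_\sigma\sum_{\tau\subseteq\sigma}\frac1{m[\tau]}\sum_{\sigma'\supseteq\tau}y_{\sigma'}\le2^hY.$$
Cauchy–Schwarz gives $Y^2\le K\cdot2^hY$. Therefore $P_{\mathcal E}(m)\le4^hK$. $\square$

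**Proof of Theorem 4.** It suffices to use frames with at most $n$ points. Indeed, given a surjection $\pi:\Theta'\to\Theta$, replace all focal elements by their preimages. This preserves conflict. An approximation $c'$ on $\Theta'$ induces $c(A)=c'(\pi^{-1}A)$ on $\Theta$, with no larger error. The focal elements of $c$ are the images of those of $c'$, so absence of conflict is preserved too.

*(a)* Suppose first that $n\le25$. Let $b$ give mass $\sqrt t/2$ to each of $\{x\},\{y\}$, and the rest to $\Theta$. Let $b_1$ and $b_2$ give mass $\sqrt t$ to $\{x\}$ and to $\{y\}$ respectively, and the rest to $\Theta$. Both conflicts are at most $t$. In each case an approximation must reduce one of the two singleton beliefs to zero. Both distances are thus at least $\sqrt t/2\ge\sqrt{nt}/10$.

For $n\ge26$, put $q=\lfloor\sqrt{(n-2)/6}\rfloor$, so that $q\ge2$ and $q\ge\sqrt n/4$. Lemma 5 with $h=k=s=2$ gives b.f.s $\beta_1,\beta_2$ on a frame $\Theta_0$ of at most $6q^2$ points, with $K=q^{-2}$ and $D\ge1/72$.

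Add two points $z_1,z_2$, and set $\alpha=\min\{1,q\sqrt t\}$, where we may assume $t>0$. Let $b_i$ give mass $\alpha\,m_{\beta_i}(S)$ to each $S\cup\{z_i\}$, and mass $1-\alpha$ to the whole frame. Let $b=(b_1+b_2)/2$. Then
$$K(b_1,b_2)=\alpha^2/q^2\le t,\qquad\kappa(b)=\alpha^2/(2q^2)\le t.$$

Suppose that $c_1,c_2$ are conflict-free and within $\delta<\alpha$ of $b_1,b_2$. For $A\subseteq\Theta_0$ define $g_i(A)=c_i(A\cup\{z_i\})/\alpha$. Then $\|g_i-\beta_i\|_\infty\le\delta/\alpha<1$.

The weights of $g_i$ lie on the traces on $\Theta_0$ of those focal elements of $c_i$ which avoid $z_{3-i}$. Such focal elements exist for both values of $i$, since $g_i(\Theta_0)>0$. Any two of them, one for each $i$, must meet inside $\Theta_0$. So the traces are non-empty and conflict-free. Lemma 1 gives $1/72\le2\delta/\alpha$, and hence $D(b_1,b_2)\ge\alpha/144$.

If $c\in\mathcal{NC}$ is within $\delta<\alpha/2$ of $b$, the same argument applies to $g_i(A)=2c(A\cup\{z_i\})/\alpha$. It gives $d(b)\ge\alpha/288$. Finally, $\alpha\ge\frac14\min\{1,\sqrt{nt}\}$.

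*(b)* Put $\rho=t^{1/(h-1)}\ge n^{-\gamma}$, and choose
$$k=\lceil4\gamma\rceil+2,\qquad q=\Big\lfloor\sqrt{\tfrac n{h(k+1)}}\Big\rfloor,\qquad s=\max\Big\{2,\big\lceil(q^2\rho)^{-1/(k-2)}\big\rceil\Big\}.$$
For large $n$ we have $(q^2\rho)^{-1/(k-2)}\le n^{1/4}$, and hence $2\le s\le q$. Since $q^2s^{k-2}\ge1/\rho$, the sources of Lemma 5 have $K\le t$. Since $s\le2\max\{1,(q^2\rho)^{-1/(k-2)}\}$, they also have
$$D\ge\frac{24^{-(k-2)/2}}{18kh}\min\{1,q\sqrt\rho\}.$$
The bound $q\ge\frac12\sqrt{n/(h(k+1))}$ completes the proof. $\square$

**Proof of Theorem 5.** The $L_\infty$ entry in the belief space follows from Theorems 2 and 4(a).

For the four entries equal to $\sqrt t$, the upper bounds follow from Theorem 1. Here we use that $L_\infty\le L_2$ in the mass space, and $L_1\le L_2$ for the normalized belief norms.

For their lower bounds, give mass $\sqrt t/2$ to each of $\{x\},\{y\}$, and the rest to $\Theta$. Any $c\in\mathcal{NC}$ gives zero mass to one of these singletons, which settles the mass space. For each of the $2^{n-2}$ sets $A$ containing $x$ but not $y$, the b.f. $c$ vanishes at $A$ or at $A^c$, while $b$ equals $\sqrt t/2$ at both. The normalized $L_1$ and $L_2$ belief distances are therefore at least $\sqrt t/8$.

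It remains to treat $L_1$ in the mass space, where all distances are at most $2$. Put $C=\binom n{\lfloor n/2\rfloor}$, assume $\kappa=\kappa(b)>0$, and let $a=\sqrt{\kappa/C}$. Move to $\Theta$ the mass of every focal element $B$ with $b(B)<a$ or $b(B^c)\ge a$. If two of the other focal elements $B,B'$ were disjoint, we would have $a\le b(B)\le b(B'^c)<a$. So the result is in $\mathcal{NC}$.

The subsets of $\Theta$ can be partitioned into $C$ chains [17]. In each chain, the sets with $b(B)<a$ are contained in the largest of them, so their total mass is less than $a$. Since $\kappa=\mathbb E\,b(S^c)$, the sets with $b(B^c)\ge a$ have total mass at most $\kappa/a$. The $L_1$ distance is thus at most $2(Ca+\kappa/a)=4\sqrt{C\kappa}$.

Conversely, take a subframe of size $2j$, where $j=\lfloor n/2\rfloor$. It has $M=\binom{2j}j\ge C/2$ subsets of size $j$. Put $\alpha=\min\{1,\sqrt{Mt}\}$, give mass $\alpha/M$ to each of these subsets, and give the rest to $\Theta$. The self-conflict is $\alpha^2/M\le t$. A non-contradictory b.f. gives zero mass to at least one set in each complementary pair, so its $L_1$ distance is at least $\alpha/2$. $\square$
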